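\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{satz}{Theorem}
\newtheorem{cor}[satz]{Corollary}
\newtheorem{lem}[satz]{Lemma}
\newtheorem*{ass}{Assumptions}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\prob}{Pr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Complexity Thresholds for Supremum-Type Bootstrap Tests in Gaussian Functional Matched Pairs with Missingness in One Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Baumeister, Pauly and Smaga proposed parametric bootstrap tests for functional matched pairs with missingness in one arm and proved their validity for a fixed process. We determine how complex the process may become before their three supremum-type tests break down. We consider Gaussian curves with uniformly well-conditioned pointwise covariance matrices and arbitrary dependence over the domain. There are $n_1$ complete and $n_2$ incomplete pairs, with $n_2/n_1$ bounded away from zero. Complexity is measured by a bound $w$ on the expected supremum of the standardized process. The Wald-type test has uniformly correct asymptotic size if $w^4/n_1\to0$. The two analysis-of-variance-type tests have this property if $w^4\min\{w^2,n_2/n_1\}/n_1\to0$. Both conditions are sharp in order. If $w^4/n_1\to\infty$, all three tests reject a true hypothesis with probability tending to one for white noise on a suitable grid. Between the two thresholds, we construct processes for which the analysis-of-variance-type tests have size tending to zero and miss alternatives that the correctly calibrated statistics detect with probability tending to one. Thus additional incomplete curves can destroy the calibration of these two tests, whereas the threshold of the Wald-type test does not depend on their number.

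\textbf{Keywords:} Gaussian Width, Incomplete Pairs, Quadratic Forms, Studentization, Uniform Validity.

\section{Introduction and Motivation}\label{sec:intro}
In many studies a curve is recorded for each subject at baseline, and a second curve for those who return. \citet{BPS} developed tests for equal mean functions that use both kinds of subjects, extending the scalar procedures of \citet{APR}. They stack two estimators of the mean difference and form a Wald-type, an \textsc{anova}-type or a modified \textsc{anova}-type statistic at each point of the domain. The supremum or integral of this statistic is calibrated by a Gaussian parametric bootstrap. Their theory treats a fixed process and samples of comparable size, and it gives the same guarantee for all three statistics. Their simulations show differences that grow with the share of incomplete pairs, and they recommend the supremum \textsc{anova}-type test. We ask how far the guarantee for the supremum-type tests extends when the curves are rough or finely resolved relative to the sample size.

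Related questions have been studied for maxima of $m$ sample means. Bootstrap approximations hold for $\log^5m=o(n)$ without restrictions on the correlations \citep{CCKK} and, up to factors $\log n$, for $\log^3m=o(n)$ if the covariance matrix is well conditioned \citep{CCK}. See \citet{LM} for recent rates under general covariance and \citet{Gie} for bounds that avoid entropy conditions. For studentized coordinates, \citet{FHY} allow $\log m=o(\sqrt n)$ when each test is calibrated individually, and \citet{SZ} give sharp Gaussian approximation results under moment conditions. These works allow non-Gaussian data, which we do not. They concern linear or individually studentized coordinates. To our knowledge, none of them gives a sharp threshold for suprema of quadratic forms that are normalized by a trace or a diagonal.

We find such thresholds for Gaussian curves with well-conditioned pointwise covariance matrices and $n_2\gtrsim n_1$. Here $n_1$ and $n_2$ count the complete and incomplete pairs. Let $w$ bound the expected supremum of the standardized process, so that $w^2\lesssim\log m$ suffices on a grid of $m\ge2$ points. The largest admissible orders of $w^2$ are as follows.
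\begin{center}
\begin{tabular}{lccc}
\hline
 & $n_2\asymp n_1$ & $n_1\le n_2\le n_1^{4/3}$ & $n_2\ge n_1^{4/3}$\\
\hline
Wald-type & $n_1^{1/2}$ & $n_1^{1/2}$ & $n_1^{1/2}$\\
(modified) \textsc{anova}-type & $n_1^{1/2}$ & $n_1/n_2^{1/2}$ & $n_1^{1/3}$\\
\hline
\end{tabular}
\end{center}
Below these orders the size converges to the nominal level, uniformly over the dependence structure. Above them there are processes for which it tends to zero or one. The second row is our main finding: the admissible complexity \emph{decreases} as incomplete curves are added.

Bounding the error of the variance estimators uniformly over the domain leads to the condition $w^2=o(n_1^{1/3})$. To do better, we show that only near-maximizers of the statistic matter and that they form a set of small Gaussian width. Near-maximizers of linear Gaussian processes have been studied by \citet{DEZ} and \citet{Ota}, the latter by Gaussian rotation. We need a dimension-free bound for squares of Gaussian variables with arbitrary means and offsets (Lemma~\ref{lem:slab}).

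Section~\ref{sec:setup} introduces the model and the tests, and Section~\ref{sec:methods} states the results. The two counterexamples are explained in Section~\ref{sec:examples}. Section~\ref{sec:end} concludes, and all proofs are given in Appendix~\ref{sec:proofs}.

\section{A Model of Matched Pairs with Growing Complexity}\label{sec:setup}
Let $\mathbf X=(X_1,X_2)^\top$ be a process on a compact pseudometric space $\cT$ with mean $\boldsymbol\eta=(\eta_1,\eta_2)^\top$ and covariance function $\boldsymbol\Gamma$. We observe $n_1$ copies of $\mathbf X$ and $n_2$ copies of $X_1$, all independent, and test $\mathcal H_0:\eta_1=\eta_2$. We put $r=n_2/n_1$ and $\rho=1/r$, and write $|\cdot|$ for the Euclidean norm. The level $\alpha\in(0,1)$ and a constant $K\ge30$ are fixed. Limits are taken as $n_1\to\infty$, and $n_2$, $\cT$, the law of $\mathbf X$ and a number $w\ge1$ may all depend on $n_1$.

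\begin{ass}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\mathbf X$ is Gaussian with continuous paths.
\item\label{A2} For all $t$, the matrix $\boldsymbol\Gamma(t,t)$ is positive definite with condition number at most $K$.
\item\label{A3} $n_2\ge n_1/K$.
\item\label{A4} $\E\sup_{t\in\cT}|\mathbf X(t)-\boldsymbol\eta(t)|/\sqrt{\tr\boldsymbol\Gamma(t,t)}\le w$.
\end{enumerate}
\end{ass}
Assumption~\ref{A3} is in force throughout. By $\cG(w)$ we denote the class of all domains and laws that satisfy $\mathcal H_0$, \ref{A1}, \ref{A2} and \ref{A4}. If $\cT$ has $m$ points, \ref{A4} holds with $w=1+\sqrt{2\log m}$.

Superscripts $(c)$ and $(m)$ refer to the complete and the incomplete part of the sample. With the sample means $\hat\eta$ and the unbiased pointwise sample variances and covariances $\hat\gamma$, define
\[
Y=\sqrt{n_1}\begin{pmatrix}\hat\eta_1^{(c)}-\hat\eta_2^{(c)}\\ \hat\eta_1^{(m)}-\hat\eta_2^{(c)}\end{pmatrix},\qquad
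\hat V=\begin{pmatrix}\hat\gamma_1^{(c)}-2\hat\gamma_{12}^{(c)}+\hat\gamma_2^{(c)}&\hat\gamma_2^{(c)}-\hat\gamma_{12}^{(c)}\\ \hat\gamma_2^{(c)}-\hat\gamma_{12}^{(c)}&\hat\gamma_2^{(c)}+\rho\hat\gamma_1^{(m)}\end{pmatrix}.
\]
The supremum-type statistics of \citet{BPS} are
\[
S_\ell=\sup_{t\in\cT}T_\ell(t),\qquad T_\ell(t)=Y(t)^\top N_\ell(\hat V(t))^+\,Y(t),\qquad \ell\in\{W,A,M\}.
\]
Here $N_W(V)=V$ gives the Wald-type, $N_A(V)=\tr(V)I$ the \textsc{anova}-type, and $N_M(V)=\diag(V)$ the modified \textsc{anova}-type statistic.

Their bootstrap draws $n_1+n_2$ centred Gaussian processes whose covariance function is the sample covariance function of the complete pairs. It deletes the second component of $n_2$ of them and recomputes the statistic, including $\hat V$. We call the result $S_\ell^*$ and its exact conditional $(1-\alpha)$-quantile $q_\ell^*$. The test $\varphi_\ell$ rejects if $S_\ell>q^*_\ell$.

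\section{Thresholds for the Parametric Bootstrap}\label{sec:methods}
The behaviour of the tests is governed by
\[
\Delta_W=\frac{w^4}{n_1},\qquad \Delta_A=\Delta_M=\frac{w^4}{n_1}\min\{w^2,\max(1,r)\}.
\]

\begin{satz}\label{thm:valid}
Let $\ell\in\{W,A,M\}$ and $\Delta_\ell\to0$. Then, uniformly over $\cG(w)$,
\[
\E\sup_{x}\big|\prob(S_\ell^*\le x\mid\mathrm{data})-\prob(S_\ell\le x)\big|\to0
\qquad\text{and}\qquad \E\varphi_\ell\to\alpha .
\]
\end{satz}

For samples of comparable size, all three tests are therefore valid on grids with $\log m=o(\sqrt{n_1})$ points, whatever the correlations between the grid points are.

\subsection{Beyond the thresholds}
The first counterexample applies to all three tests, however many incomplete curves are available.

\begin{satz}\label{thm:liberal}
If $\Delta_W\to\infty$, there is a sequence of laws in $\cG(w)$, consisting of standard white noise on finite grids, for which $\E\varphi_\ell\to1$ for all $\ell\in\{W,A,M\}$.
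\end{satz}

The second one covers the range between the thresholds.

\begin{satz}\label{thm:conservative}
Suppose that $\Delta_W$ is bounded and $\Delta_A\to\infty$. There is a sequence of laws in $\cG(w)$ for which the following holds for $\ell\in\{A,M\}$.
\begin{enumerate}
\item $\E\varphi_\ell\to0$.
\item After a suitable constant, depending on $n_1$, has been added to $\eta_1$, the power of $\varphi_\ell$ tends to zero. In contrast, the test that compares $S_\ell$ with its true null quantile has power tending to one.
\end{enumerate}
\end{satz}

Every subsequence has a further subsequence on which $\Delta_W$ diverges or is bounded. Hence the conditions of Theorem~\ref{thm:valid} are sharp in order.

\begin{cor}
For $\ell\in\{W,A,M\}$, the worst-case error $\sup_{\cG(w)}|\E\varphi_\ell-\alpha|$ tends to zero if $\Delta_\ell\to0$. Its lower limit is at least $\min(\alpha,1-\alpha)$ if $\Delta_\ell\to\infty$.
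\end{cor}

For instance, let $w^2=n_1^{2/5}$ and $n_2=\lceil n_1^{3/2}\rceil$, and take the laws of Theorem~\ref{thm:conservative}. The Wald-type test has asymptotic size $\alpha$, and the other two have asymptotic size zero. If all but $n_1$ of the incomplete curves are discarded, all three have asymptotic size $\alpha$ by Theorem~\ref{thm:valid}.

\section{Two Examples}\label{sec:examples}
\paragraph{White noise.}
For Theorem~\ref{thm:liberal} we take $\cT=\{1,\dots,m\}$ and let the $2m$ variables $X_i(t)$ be independent standard normal. If $\log m\approx\tau\sqrt{n_1}$, the estimation of variances moves the supremum by an amount of order $\tau^2$. A typical bootstrap sample does not reproduce this shift in full. The reason is that its means and its variances are generated from the same residuals, so that large means come with inflated variances.

\paragraph{A direction that only the normalization sees.}
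For Theorem~\ref{thm:conservative} let $z_1,\dots,z_m$ be independent standard normal vectors in $\br^p$. The domain consists of all triples $t=(i,a,b)$ with $i\le m$ and orthonormal $a,b\in\br^p$, and
\begin{equation}\label{eq:example}
X_1(t)=\ip{a}{z_i},\qquad X_2(t)=\frac{1-\rho}{2}\ip{a}{z_i}+\frac{1+\rho}{4}\ip{b}{z_i}.
\end{equation}
The coefficients make $Y_1-Y_2$ and $Y_1+Y_2$ uncorrelated. The difference has the larger variance and depends on $i$ and $a$ only. Maximizing it determines these two indices. If $p\ll r$, the sum is then close to zero for \emph{every} $b$. But $b$ still enters the trace and the diagonal of $\hat V$, so the supremum selects the direction $b$ of smallest estimated variance.

This variance is about $1-2\sqrt{p/n_1}$ in the data. It is about $1-2\sqrt{2p/n_1}$ in the bootstrap sample, which contains two estimation errors. The critical value is therefore too large by an amount of order $w^2\sqrt{p/n_1}$, and $p$ may be almost as large as $\min(w^2,r)$. With fewer incomplete curves, their sampling noise restricts the choice of $b$ and removes the effect. The Wald-type statistic escapes it because it divides each linear combination of $Y$ by its own estimated variance.

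\section{Conclusions}\label{sec:end}
Within the Gaussian model \ref{A1}--\ref{A4}, we have determined the order of the complexity up to which the supremum-type tests of \citet{BPS} are uniformly valid. The three tests share one threshold when the samples are of comparable size. When incomplete curves dominate, the two \textsc{anova}-type tests have a lower threshold than the Wald-type test.

These are worst-case asymptotic statements. They do not contradict the finite-sample recommendation of \citet{BPS}, and we have not run simulations. We leave open the limiting size when $\Delta_\ell$ tends to a positive constant, as well as the thresholds for non-Gaussian curves and for $n_2=o(n_1)$. Moreover, Theorem~\ref{thm:conservative} uses a domain of growing dimension. Additional structure, such as stationarity on an interval, may permit a larger complexity.

\appendix
\section{Proofs and Mathematical Theory}\label{sec:proofs}
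We write $k=n_1-1$ and $k'=n_2-1$, and we usually drop the index $\ell$. The constants $c,C>0$ depend at most on $K$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\ip{\cdot}{\cdot}$. For a bounded set $\cB$ let $\gamma(\cB)=\E\sup_{b\in\cB}|\ip bz|$, where $z$ is standard normal. We use the following known facts, in which $H$ is a $j\times p$ matrix with independent standard normal entries.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $\E\sup_{b\in\cB}\big||Hb|-\sqrt j\,|b|\big|\le C\gamma(\cB)$ for bounded $\cB\subset\br^p$ \citep{LMPV}.
\item\label{F2} For $j\ge p$, all singular values of $H$ are within $\sqrt p+u$ of $\sqrt j$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS}.
\item\label{F3} If $p^3/j\to0$, the total variation distance between $\sqrt j(H^\top H/j-I)$ and the Gaussian orthogonal ensemble with off-diagonal variance one tends to zero \citep{JL,BDER}. For $p\to\infty$, the smallest eigenvalue of this ensemble is $-(2+o_P(1))\sqrt p$ \citep{AGZ}.
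\item\label{F4} If $U,U'$ are jointly Gaussian standard normal vectors, then $\operatorname{Cov}(f(U),f(U'))\le\|\E UU'^\top\|\operatorname{Var}f(U)$ for square-integrable $f$ \citep{KR}.
\end{enumerate}

\subsection{A Gaussian Representation}\label{sec:rep}
If $\cT$ is finite, and also in Example~\eqref{eq:example}, we can write $X_i(t)-\eta_i(t)=\ip{f_i(t)}{z}$ with a standard normal vector $z\in\br^d$. Put $f_0=f_1-f_2$ and define the $d\times2$ matrices $P_t=(f_0(t),-f_2(t))$ and $P_t'=\sqrt\rho\,(0,f_1(t))$. Under $\mathcal H_0$,
\begin{equation}\label{eq:rep}
Y(t)=P_t^\top y+P_t'^\top y',\qquad \hat V(t)=P_t^\top\hat CP_t+P_t'^\top\hat C'P_t',
\end{equation}
where $\hat C=R^\top R/k$ and $\hat C'=R'^\top R'/k'$. The scaled means $y,y'\in\br^d$ and the residual matrices $R\in\br^{k\times d}$, $R'\in\br^{k'\times d}$ are independent with standard normal entries. Thus $S=\mathsf S(y,y',\hat C,\hat C')$ for a deterministic function $\mathsf S$. We set $V(t)=\E\hat V(t)$ and $Q=\mathsf S(y,y',I,I)$.

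A bootstrap observation is obtained by replacing $z$ with $R^\top h/\sqrt k$, where $h\in\br^k$ is standard normal. Hence
\[
S^*=\mathsf S\Big(\frac{R^\top\xi}{\sqrt k},\frac{R^\top\xi'}{\sqrt k},\hat C^*,\hat C'^*\Big),\qquad
\hat C^*=\frac{R^\top G^\top GR}{k^2},\quad \hat C'^*=\frac{R^\top G'^\top G'R}{kk'},
\]
with further independent standard normal $\xi,\xi'\in\br^k$, $G\in\br^{k\times k}$ and $G'\in\br^{k'\times k}$.

Gram--Schmidt orthogonalization gives $(\xi,\xi')=\sqrt k\,OD$. Here $O\in\br^{k\times2}$ is a uniformly distributed orthonormal pair, and $D$ is an independent triangular matrix with $\E\|D-I\|\le C/\sqrt k$. Define
\[
(y_\circ,y_\circ')=R^\top O,\qquad S^\circ=\mathsf S(y_\circ,y'_\circ,\hat C^*,\hat C'^*),\qquad Q^\circ=\mathsf S(y_\circ,y_\circ',I,I).
\]
The bootstrap means are $(y_\circ,y_\circ')D$, and $Q^\circ$ has the law of $Q$. For statements about unconditional laws, rotation invariance allows us to assume that $y_\circ,y'_\circ$ are the first two rows of $R$. We denote the matrix of the other rows by $\tilde R$.

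\subsection{Nearly Active Constraints of an Intersection of Slabs}
The next lemma is the main tool. Its proof applies the rotation argument of Maurey and Pisier \citep{Pis} on each dyadic scale of slab widths. The events are chosen to be disjoint across scales, so that the number of scales does not enter the bound.

\begin{lem}\label{lem:slab}
Let $y,\tilde y$ be independent standard normal vectors. Consider countably many vectors $b_j$ with $|b_j|\le1$ and numbers $m_j\in\br$, $s_j\ge0$. Put $v_j=m_j+\ip{b_j}{y}$ and $\mathcal K=\{|v_j|\le s_j\text{ for all }j\}$. With universal constants, for all $u\ge1$,
\[
\prob\Big(\mathcal K\cap\Big\{|\ip{b_j}{\tilde y}|>u+200\sqrt{s_j^2-v_j^2}\text{ for some }j\Big\}\Big)\le Ce^{-cu^2}.
\]
\end{lem}

\begin{proof}
By a union bound over $u,2u,4u,\dots$, it suffices to prove the same estimate for the event $\mathcal E$ that $\mathcal K$ occurs and some $j$ satisfies
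\begin{equation}\label{eq:witness}
|\ip{b_j}{\tilde y}|\ge u,\qquad s_j^2-v_j^2\le(u/100)^2 .
\end{equation}
If $|m_j|>s_j+u$ for some $j$, then $\prob(\mathcal K)\le e^{-u^2/2}$. So we assume $|m_j|\le s_j+u$ for all $j$. For integers $i\ge0$ for which the index set is not empty, define
\[
\Psi_i(y)=\sup\{|m_j+\ip{b_j}{y}|-s_j:\ s_j\le2^iu\}.
\]
These functions are $1$-Lipschitz, nondecreasing in $i$, and nonpositive on $\mathcal K$. Let $y_\phi=y\cos\phi+\tilde y\sin\phi$ and $\phi_i=2^{-i}/4$.

On $\mathcal E$, take $j$ as in \eqref{eq:witness} and the smallest $i\ge0$ with $s_j\le2^iu$. Then $s_j-|v_j|\le2^{-i}u/50$. This follows from $(s_j-|v_j|)^2\le s_j^2-v_j^2$ if $i=0$, and from $s_j-|v_j|\le(s_j^2-v_j^2)/s_j$ otherwise. Moreover, $|\ip{b_j}{y}|\le2s_j+u\le3\cdot2^iu$. For one of the two signs we therefore have
\[
\Psi_i(y_{\pm\phi_i})\ge u\sin\phi_i-\tfrac32\phi_i^2\,2^iu-2^{-i}u/50\ge2^{-i}u\,(0.245-0.094-0.02)\ge u\phi_i/2 .
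\]
By symmetry it is enough to treat the positive sign. The Lipschitz path $\phi\mapsto\Psi_i(y_\phi)$ then crosses the interval $J_i=(u\phi_i/4,u\phi_i/2)$ during $[0,\phi_i]$. If $D_i(\phi)$ denotes its derivative, this implies
\[
\int_0^{\phi_i}\mathbf 1\{\Psi_i(y_\phi)\in J_i\}\,(D_i(\phi)-u/8)_+\,d\phi\ge u\phi_i/8 .
\]
For fixed $\phi$, the vectors $y_\phi$ and $dy_\phi/d\phi$ are independent and standard normal. Given $y_\phi$, the variable $D_i(\phi)$ is thus centred normal with variance at most one. By Markov's inequality, the last display has probability at most $Ce^{-u^2/128}\prob(\Psi_i(y)\in J_i)$.

The intervals $J_i$ are disjoint and move downwards as $i$ grows, while $\Psi_i(y)$ is nondecreasing. Hence the events $\{\Psi_i(y)\in J_i\}$ are disjoint, and summation over $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}
We first take $\cT$ finite. All $O_P$ and $o_P$ terms in this subsection are uniform over such laws in $\cG(w)$ and over the level $x\ge0$ introduced below. Rescaling both arms by a common factor at each $t$ does not change the statistics, so we assume $\tr\boldsymbol\Gamma(t,t)=1$. Then $cI\preceq V(t)\preceq CI$. For a large enough constant $C$, all coefficient vectors used below lie in
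\[
\cF=\{u_1f_1(t)+u_2f_2(t):\ t\in\cT,\ |u|\le C\},\qquad\text{and}\qquad \gamma(\cF)\le Cw .
\]
Since $\Delta_\ell\to0$, we may assume $w^4\le k$.

\paragraph{Step 1: Anti-concentration.}
We have $\sqrt Q=\sup_j\ip{e_j}{(y,y')}$ for a family of vectors with $c\le|e_j|\le C$. We use the argument of \citet{Naz}. For a finite family of distinct vectors, the density of the maximum at $s>0$ is $\sum_j|e_j|^{-1}\Phi'(h_j)p_j$. Here $\Phi$ is the normal distribution function, $h_j=s/|e_j|$, and $p_j$ is the Gaussian measure, within its hyperplane, of the $j$th facet of $\{z:\max_i\ip{e_i}{z}\le s\}$.

The outward half-cylinders over the facets are disjoint up to null sets. They have measures $p_j(1-\Phi(h_j))\ge p_j\Phi'(h_j)/(1+h_j)$. So the density is at most $C(1+s)$. Approximation by finite families shows that $Q$ has no atoms and that
\begin{equation}\label{eq:anti}
\sup_x\prob(x<Q\le x+\delta)\le C\sqrt\delta,\qquad 0<\delta\le1 .
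\end{equation}

\paragraph{Step 2: Weighted errors of the variance estimators.}
Let $\varepsilon(b)$ be the maximum of $|b^\top(\hat C-I)b|$ and $|b^\top(\hat C'-I)b|$. Consider vectors $b_j\in\cF$ and weights $\omega_j\ge1$ that depend on $(y,y')$ only, and put $\cB=\{b_j/\omega_j\}$. We claim that
\begin{equation}\label{eq:dev}
\sup_j\varepsilon(b_j)/\omega_j=O_P(1)\,(1+\gamma(\cB))/\sqrt k ,
\end{equation}
and that the same holds with $(y_\circ,y_\circ',\hat C^*,\hat C'^*)$ in place of $(y,y',\hat C,\hat C')$.

For the data, factor
\[
b^\top(\hat C-I)b=\big(|Rb|/\sqrt k-|b|\big)\big(|Rb|/\sqrt k+|b|\big).
\]
By \ref{F1} applied to $\cF$, the second factor is $O_P(1)$ uniformly. By \ref{F1} applied to $\cB$, conditionally on $(y,y')$, the first factor is $\omega_jO_P(1)\gamma(\cB)/\sqrt k$ uniformly for $b=b_j$. The matrix $R'$ is treated in the same way.

For the bootstrap, $|Rb|^2=|\tilde Rb|^2+O_P(w^2)$ uniformly on $\cF$, and $w^2/k\le k^{-1/2}$. As $\tilde R$ is independent of $(y_\circ,y_\circ')$, the bound \eqref{eq:dev} holds for $\hat C-I$. To bound $\hat C^*-\hat C$ and $\hat C'^*-\hat C$, we condition on $R$ and apply the same argument to $G$ and $G'$, with the sets $R\cF/\sqrt k$ and $R\cB/\sqrt k$. This gives the claim because
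\[
\gamma(R\cB)\le\gamma(\tilde R\cB)+O_P(w),\qquad \E\big(\gamma(\tilde R\cB)\mid y_\circ,y_\circ'\big)\le\sqrt k\,\gamma(\cB),
\]
and likewise for $\cF$.

Taking all weights equal to one yields $\sup_\cF\varepsilon=o_P(1)$. Hence, with probability tending to one, $\hat V(t)\succeq cI$ for all $t$, both in the data and in the bootstrap sample. In particular, $Q$, $S$ and $S^\circ$ are $O_P(w^2)$. The bootstrap versions of $Y$ in $S^*$ and $S^\circ$ differ uniformly by $O_P(w/\sqrt k)$, so
\begin{equation}\label{eq:circ}
S^*-S^\circ=O_P(w^2/\sqrt k)=o_P(1).
\end{equation}

\paragraph{Step 3: The width of the near-maximizers.}
We write $Q=\sup_jQ_j$ and $S=\sup_jT_j$, and attach a set $\cB_j\subset\cF$ to each index.
\begin{itemize}
\item For $\ell\in\{A,M\}$, let $j=t$, $T_j=T(t)$, $Q_j=Y(t)^\top N(V(t))^{-1}Y(t)$ and $\cB_j=\{f_0(t),f_1(t),f_2(t)\}$.
\item For $\ell=W$, let $j=(t,u)$ with $u^\top V(t)u=1$. Put $Q_j=(u^\top Y(t))^2$, $T_j=Q_j/u^\top\hat V(t)u$ and $\cB_j=\{P_tu,P_t'u\}$.
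\end{itemize}
In all cases \eqref{eq:rep} implies
\begin{equation}\label{eq:relative}
|Q_j-T_j|\le C\varepsilon_jT_j,\qquad \varepsilon_j=\max_{b\in\cB_j}\varepsilon(b).
\end{equation}
Fix $x\ge0$. On $\{Q\le x\}$ put $\omega_j=1+x-Q_j$ and $\cB=\{b/\omega_j:b\in\cB_j,\text{ all }j\}$. Otherwise put $\cB=\{0\}$. We claim that
\begin{equation}\label{eq:width}
\gamma(\cB)=O_P(\Theta),\qquad\Theta=(n_1\Delta_\ell)^{1/2}/w^2 .
\end{equation}
Let $\tilde y$ be a new standard normal vector. Given the data, $\sup_{b\in\cB}|\ip b{\tilde y}|$ is a $C$-Lipschitz function of $\tilde y$, so its mean and median differ by at most $C$. It therefore suffices to show that this supremum is $O_P(\Theta)$.

For $\ell=W$ we have $\Theta=1$. Apply Lemma~\ref{lem:slab} in $\br^{2d}$ to a dense subfamily of the unit vectors $(P_tu,P_t'u)$, with $m_j=0$ and $s_j=\sqrt x$. This shows that the set of vectors $(P_tu,P_t'u)/\omega_j$ has width $O_P(1)$. Its two coordinate projections have no larger width.

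For $\ell\in\{A,M\}$ the bound $\gamma(\cB)\le Cw$ is trivial, and we must prove the bound $O_P(\sqrt{\max(1,r)})$. The matrix $N(V(t))$ is diagonal. Conditionally on $y$, we can thus write
\[
Q_t=c_t+\rho\kappa_t\big(m_t+\ip{f_1(t)}{y'}\big)^2
\]
with constants $c_t,m_t$ and $c\le\kappa_t\le C$. The event $\{Q\le x\}$ is either empty or an intersection of slabs, with $s_t^2-v_t^2=(x-Q_t)/(\rho\kappa_t)$. On this event, Lemma~\ref{lem:slab} gives, uniformly in $t$,
\begin{equation}\label{eq:f1}
|\ip{f_1(t)}{\tilde y}|\le O_P(1)+C\sqrt{r(x-Q_t)} .
\end{equation}
Next, consider the independent standard normal vectors
\begin{equation}\label{eq:g}
g=\frac{y-\sqrt\rho\,y'}{\sqrt{1+\rho}},\qquad g'=\frac{\sqrt\rho\,y+y'}{\sqrt{1+\rho}} .
\end{equation}
They satisfy $Y_1-Y_2=\sqrt{1+\rho}\,\ip{f_1}{g}$ and $Y_1=\ip{f_0}{g+\sqrt\rho\,g'}/\sqrt{1+\rho}$. Conditioning on $g$ and completing the square, we find that $Q_t$ has the same form as before, now with $\ip{f_0(t)/\sqrt2}{g'}$ in place of $\ip{f_1(t)}{y'}$. So \eqref{eq:f1} also holds for $f_0$, and hence for $f_2=f_1-f_0$. This proves \eqref{eq:width}.

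\paragraph{Step 4: Removing the studentization.}
Let $0<\delta\le1$, and work on the event that $C\varepsilon_j\le1$ for all $j$. Suppose that $Q\le x$ and $S>x+\delta$. By \eqref{eq:relative}, some $j$ satisfies $Q_j\ge(x+\delta)(1-C\varepsilon_j)$, and hence
\[
\delta\omega_j\le x-Q_j+\delta\le CS\varepsilon_j .
\]
By \eqref{eq:dev} and \eqref{eq:width}, this forces $\delta\le O_P(w^2\Theta/\sqrt k)=O_P(\sqrt{\Delta_\ell})$. Therefore $\sup_x\prob(Q\le x,\,S>x+\delta)\to0$.

Conversely, let $j$ maximize $Q_j$. Applying \eqref{eq:dev} to the at most three vectors of $\cB_j$ gives $S\ge T_j\ge Q-O_P(w^2/\sqrt k)$.

The same arguments apply to $(Q^\circ,S^\circ)$. Together with \eqref{eq:anti} and \eqref{eq:circ}, they show that
\begin{equation}\label{eq:symdiff}
\sup_x\prob(\{S\le x\}\triangle\{Q\le x\})+\sup_x\prob(\{S^*\le x\}\triangle\{Q^\circ\le x\})\to0 .
\end{equation}

\paragraph{Step 5: The conditional law.}
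Let $F(x)=\prob(Q\le x)$ and $F^\circ(x)=\prob(Q^\circ\le x\mid R)$. For every fixed $O$, the matrix $R^\top O$ has independent standard normal entries. Hence $\E F^\circ(x)=F(x)$. If $O_1,O_2$ are independent copies of $O$, then \ref{F4} gives
\[
\operatorname{Var}F^\circ(x)\le\tfrac14\E\|O_1^\top O_2\|\le\tfrac12k^{-1/2},
\]
because $\E\|O_1^\top O_2\|_F^2=4/k$. With \eqref{eq:symdiff}, we obtain
\[
\sup_x|\prob(S\le x)-F(x)|+\sup_x\E\big|\prob(S^*\le x\mid\mathrm{data})-F(x)\big|\to0 .
\]
This convergence and \eqref{eq:anti} are uniform over finite domains. By monotone convergence they extend to a countable dense subset of a general $\cT$. By Step~2 and continuity, the suprema over this subset and over $\cT$ agree with probability tending to one.

Since $F$ is continuous, monotonicity on a finite grid of its quantiles moves the supremum over $x$ inside the expectation. This is the first assertion. It follows that, for every small $\epsilon>0$, the critical value $q^*$ lies between the $(1-\alpha\pm\epsilon)$-quantiles of $F$ with probability tending to one. Thus $\E\varphi\to\alpha$. \qed

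\subsection{Proof of Theorem~\ref{thm:liberal}}
Fix $\tau\ge1$ and consider white noise on $m=\lceil e^{\tau\sqrt k}\rceil$ points. We show that
\begin{equation}\label{eq:goal}
\liminf\E\varphi\ge1-C/(\alpha\tau).
\end{equation}
Assumption~\ref{A4} holds as soon as $1+\sqrt{2\log m}\le w$. As $w^2/\sqrt k\to\infty$, the theorem follows by letting $\tau$ grow sufficiently slowly. To prove \eqref{eq:goal}, we may pass to a subsequence on which $\rho$ converges. In limiting expressions, $\rho$ and the quantities depending on it denote their limits.

\paragraph{Step 1: The tail at one grid point.}
At one point, \eqref{eq:rep} holds with $d=2$ and
\[
V=\begin{pmatrix}2&1\\1&1+\rho\end{pmatrix}.
\]
Let $\lambda$ be the largest eigenvalue of $N(V)^{-1}V$, and put $Z=Y^\top N(V)^{-1}Y/(2\lambda)$. For $\ell=W$, the variable $Z$ is standard exponential. Otherwise $2Z$ has the law of $\zeta_1^2+\vartheta\zeta_2^2$, with independent standard normal $\zeta_i$ and $\vartheta$ bounded away from one.

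Define $z_m$ by $m\prob(Z>z_m)=1$. Then $z_m\sim\tau\sqrt k$, and the normal tail expansion gives
\begin{equation}\label{eq:tail}
m\prob(Z>z_m+x)\to e^{-x}\quad(x\in\br),\qquad m\prob(Z>z_m-x)\le Ce^{2x}\quad(x\ge0).
\end{equation}
Given that $Z-z_m$ lies in a bounded interval, $(y,y')/\sqrt{2z_m}$ converges in distribution to $(Pu,P'u)$ and is asymptotically independent of $Z-z_m$. Here $u^\top Vu=1$ and $Vu=\lambda N(V)u$. For $\ell=W$, the vector $V^{1/2}u$ is uniform on the circle, and otherwise $u$ is unique up to sign. Let $\nu$ be the law of $u$, and define
\begin{gather*}
U=\lambda N(uu^\top),\qquad A_u=PUP^\top,\qquad B_u=P'UP'^\top,\\
C_u=A_u+B_u,\qquad \Sigma_u=Puu^\top P^\top+P'uu^\top P'^\top .
\end{gather*}
The map $N$ is linear and self-adjoint. Under the same conditioning, a first-order expansion of the inverse therefore gives
\[
T/(2\lambda)=Z-z_m\ip{A_u}{\hat C-I}-z_m\ip{B_u}{\hat C'-I}+o_P(1).
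\]
Given $u$, the difference $T/(2\lambda)-Z$ is thus asymptotically normal with mean zero and variance $\tau^2\sigma_u^2$, where $\sigma_u^2=2\|A_u\|_F^2+2\rho\|B_u\|_F^2$.

The same expansion holds for the pointwise statistic $T^\circ$ of $S^\circ$, with $\hat C^*$ and $\hat C'^*$. Given $R$, the errors $\hat C^*-\hat C$ and $\hat C'^*-\hat C$ again contribute the variance $\tau^2\sigma_u^2$. In addition, there is the term $-z_m\ip{C_u}{\hat C-I}$, where
\[
\hat C-I=(\tilde R^\top\tilde R/k-I)+(y_\circ y_\circ^\top+y_\circ'y_\circ'^\top)/k .
\]
Its first part contributes the variance $2\tau^2\|C_u\|_F^2$, and its second part the mean $-2\tau^2\ip{C_u}{\Sigma_u}$.

We next control small values of $Z$. We have $T/(2\lambda)\le Z/\theta$, where $\theta$ is the smallest eigenvalue of $\hat C$ and $\hat C'$. By \ref{F2}, $\prob(\theta<1-\delta\mid y,y')\le Ce^{-ck\delta^2}$. The same bound holds in the bootstrap sample, by $\hat C\succeq\tilde R^\top\tilde R/k$ and a second application of \ref{F2}. Given $Z=z_m+z$ with $z\le x$, the event $T/(2\lambda)>z_m+x$ thus has probability at most $Ce^{-c(x-z)^2/\tau^2}$, and likewise for $T^\circ$.

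Together with \eqref{eq:tail}, this allows us to integrate the conditional limits against $e^{-z}dz\,\nu(du)$. With $e^\mu=\int e^{\tau^2\sigma_u^2/2}\nu(du)$, we get
\begin{align}
m\prob\big(T/(2\lambda)>z_m+x\big)&\to e^{\mu-x},\label{eq:true}\\
m\prob\big(T^\circ/(2\lambda)>z_m+x\big)&\to e^{-x}\int e^{\tau^2\sigma_u^2/2-\tau^2d_u}\,\nu(du),\label{eq:boot}
\end{align}
where $d_u=2\ip{C_u}{\Sigma_u}-\|C_u\|_F^2$.

\paragraph{Step 2: The bootstrap shift is too small.}
The matrices $C_u$ and $\Sigma_u$ have trace one. Also $U\succeq uu^\top/2$. This is clear for $\ell=W$, and it follows from $\lambda\ge1/2$ for $\ell=A$ and from $\lambda\ge1$ for $\ell=M$. Hence $C_u=(\Sigma_u+\Sigma')/2$ for a positive semidefinite $\Sigma'$ of trace one. Since these are $2\times2$ matrices, $\|\Sigma_u\|_F^2\ge1/2$, and
\[
d_u=\|\Sigma_u\|_F^2-\tfrac14\|\Sigma'-\Sigma_u\|_F^2\ge\tfrac34\|\Sigma_u\|_F^2-\tfrac14\ge\tfrac18 .
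\]
So the limit in \eqref{eq:boot} is at most $e^{\mu-x-\tau^2/8}$.

Put $x_0=2\lambda(z_m+\mu-\tau^2/32)$. By independence over the grid and \eqref{eq:true}, $\prob(S\le x_0)\to\exp(-e^{\tau^2/32})$. By a union bound and \eqref{eq:boot},
\[
\limsup\prob(S^\circ>x_0-\lambda\tau^2/8)\le e^{-\tau^2/32}.
\]
With probability tending to one, all pointwise bootstrap covariance matrices have eigenvalues at least $1/2$, and all entries of $y_\circ,y_\circ'$ are at most $C\sqrt{\log m}$ in modulus. On this event, $|S^*-S^\circ|\le C\|D-I\|\log m$ whenever $\|D-I\|\le1$. The right-hand side has expectation at most $C\tau$.

It follows that $\limsup\prob(S^*>x_0)\le C/\tau$. Markov's inequality gives $\limsup\prob(q^*>x_0)\le C/(\alpha\tau)$, and \eqref{eq:goal} follows. \qed

\subsection{Proof of Theorem~\ref{thm:conservative}}
\paragraph{Step 1: Parameters.}
The assumptions imply $M:=\min(w^2,r)\to\infty$ and $\Delta_A=O(M)$. In Example~\eqref{eq:example} choose
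\[
m=\lfloor e^{w^2/4}\rfloor,\qquad p=\lceil M/\sqrt{\Delta_A}\rceil .
\]
Then $p\to\infty$, $p=o(w^2)$, $\rho p\to0$, and $p^3/k=O(\Delta_A^{-1/2})\to0$. Assumption~\ref{A4} holds eventually, since $\E\max_i|z_i|\le\sqrt p+\sqrt{2\log m}$. So does \ref{A2}, since the condition number of $\boldsymbol\Gamma(t,t)$ tends to $(21+\sqrt{377})/(21-\sqrt{377})<26$.

Let $x_m$ be the $(1-1/m)$-quantile of $\chi^2_p$, and put $L=x_m\sqrt{p/k}$. Then
\[
x_m\sim2\log m=O(\sqrt k),\qquad L\asymp\Delta_A^{1/4}\to\infty .
\]
We add the constant $\theta\sqrt{1+\rho}/(2\sqrt{n_1})$ to $\eta_1$, where $\theta=0$ under the hypothesis and $\theta=\sqrt L/10$ under the alternative. This affects neither $\hat V$ nor the bootstrap.

\paragraph{Step 2: A deterministic expansion.}
In block $i$, the representation \eqref{eq:rep} holds with $d=p$, apart from the added constant. With $g,g'$ as in \eqref{eq:g}, direct calculation gives
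\[
U_1:=\frac{Y_1-Y_2}{\sqrt{1+\rho}}=\ip ag,\qquad
U_2:=\frac{Y_1+Y_2}{\sqrt{1+\rho}}=\theta-\tfrac12\ip bg+\sqrt\rho\,\ip{a-b/2}{g'} .
\]
Both diagonal entries of $V$ equal $v=5(1+\rho)^2/16$. Let $F=\hat C-I$ and $e=\max(\|\hat C-I\|,\|\hat C'-I\|)$. Writing $\hat V_{jj}=v(1+e_j)$, we have $|e_j|\le e$ and
\[
(e_1+e_2)/2=\tfrac45a^\top Fa+\tfrac15b^\top Fb+O(\rho e).
\]
With $\kappa_A=(1+\rho)/(4v)$ and $\kappa_M=2\kappa_A$, the statistics are given by
\begin{align*}
\frac{T_A}{\kappa_A}&=\frac{U_1^2+U_2^2}{1+(e_1+e_2)/2},\\
\frac{T_M}{\kappa_M}&=\frac{U_1^2+U_2^2}{2}\Big(\frac1{1+e_1}+\frac1{1+e_2}\Big)+U_1U_2\Big(\frac1{1+e_1}-\frac1{1+e_2}\Big).
\end{align*}
The last product is at most $U_2^2/4+Ce^2U_1^2$ in modulus if $e\le c$. For $e\le c$, both statistics thus satisfy
\begin{equation}\label{eq:expansion}
\Big|\frac T\kappa-U_1^2\big(1-\tfrac45a^\top Fa-\tfrac15b^\top Fb\big)-U_2^2\Big|\le C(\rho e+e^2)U_1^2+\tfrac12U_2^2 .
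\end{equation}
This inequality also applies to the bootstrap sample.

\paragraph{Step 3: An upper bound for the statistic.}
Let $a_0=g/|g|$, let $e^0=|a_0^\top Fa_0|$, and let $\phi$ be the angle between $a$ and $a_0$. Then $U_1^2=|g|^2\cos^2\phi$ and $|a^\top Fa|\le e^0+2e|\sin\phi|$. Since $b\perp a$,
\[
\tfrac32U_2^2\le\tfrac12|g|^2\sin^2\phi+15\rho|g'|^2+12\theta^2 .
\]
We insert these bounds into \eqref{eq:expansion} and maximize over $\phi$. This gives
\begin{equation}\label{eq:block}
\sup_{a,b}T/\kappa\le|g|^2\big(1+e^0+\tfrac15e+C(\rho e+e^2)\big)+15\rho|g'|^2+12\theta^2 .
\end{equation}
From now on, the subscript $i$ refers to the block, and we relabel the blocks so that $|g_1|\ge\dots\ge|g_m|$.

The hazard rate of $\chi_p^2$ at $x$ lies between $\frac12-\frac{p-2}{2x}$ and $\frac12$. Consequently, $|g_1|^2=x_m+O_P(1)$. Moreover, for $u\ge0$, the expected number of blocks with $|g_i|^2>x_m-u$ is at most $e^{u/2}$. By Markov's inequality and a union bound over integer $u$, this number is at most $O_P(1)e^u$ for all $u\ge0$ simultaneously. Hence, uniformly in $i$,
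\[
|g_i|^2\le x_m-\log i+O_P(1).
\]
The variables $(g_i',\hat C_i,\hat C_i')$ are independent of the $g_i$. By \ref{F2} and a union bound, there are $\omega_i=O_P(1)+C\sqrt{\log i}$, with the $O_P(1)$ term not depending on $i$, such that
\[
e_i\le\frac{2\sqrt p+\omega_i}{\sqrt k}+C\,\frac{p+\omega_i^2}{k},\qquad e_i^0\le\frac{\omega_i}{\sqrt k},\qquad|g_i'|^2\le2p+2\omega_i^2 .
\]
In particular, $\max_ie_i=o_P(1)$. By Step~1, the bound \eqref{eq:block} for block $i$ is at most
\[
x_m+\big(\tfrac25+o_P(1)\big)L+12\theta^2+\big[-\log i+O_P(1)\,\omega_i+o_P(1)\,\omega_i^2\big],
\]
with $O_P$ and $o_P$ terms that do not depend on $i$. The maximum of the bracket over $i$ is bounded above in probability. Therefore
\begin{equation}\label{eq:upper}
S/\kappa\le x_m+\big(\tfrac25+o_P(1)\big)L+12\theta^2 .
\end{equation}

\paragraph{Step 4: Lower bounds.}
In block $1$, take $a=a_0$ and let $b\perp a_0$ minimize $b^\top Fb$. Then $U_1^2=x_m+O_P(1)$ and $U_2=\theta+o_P(1)$. Furthermore, $a_0^\top Fa_0=O_P(k^{-1/2})$ and $e=O_P(\sqrt{p/k})$. Applying \ref{F3} on the orthogonal complement of $a_0$ gives $b^\top Fb=-(2+o_P(1))\sqrt{p/k}$. By \eqref{eq:expansion},
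\begin{equation}\label{eq:lower}
S/\kappa\ge x_m+\big(\tfrac25-o_P(1)\big)L+\tfrac12\theta^2 .
\end{equation}

For the bootstrap, we form the vectors $g_i$ from $(y_\circ,y_\circ')$ and again select the block with the largest $|g_i|$, together with its direction $a_0$. In this block, $|y_\circ|^2+|y'_\circ|^2=O_P(x_m)$. Given $R$, the matrix $\hat C^*$ has the law of $\hat C^{1/2}W\hat C^{1/2}$, where $kW$ is a standard $p\times p$ Wishart matrix with $k$ degrees of freedom. Put $\tilde W=\tilde R^\top\tilde R/(k-2)$, using the columns of this block. Then $W$, $\tilde W$ and $a_0$ are independent, and, in spectral norm,
\[
F^*:=\hat C^*-I=(\tilde W-I)+(W-I)+O_P(x_m/k).
\]
Thus $a_0^\top F^*a_0=O_P(k^{-1/2})$, and the bootstrap version of $e$ is $O_P(\sqrt{p/k})$. A sum of two independent Gaussian orthogonal ensembles is $\sqrt2$ times such an ensemble. So \ref{F3} yields
\[
\min_{b\perp a_0,\ |b|=1}b^\top F^*b=-(2\sqrt2+o_P(1))\sqrt{p/k}.
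\]
Finally, $\|D-I\|=O_P(k^{-1/2})$ shows that the bootstrap version of $U_1^2$ at $a=a_0$ is $x_m+O_P(1)$. By \eqref{eq:expansion},
\[
S^*/\kappa\ge x_m+\big(\tfrac{2\sqrt2}5-o_P(1)\big)L .
\]

\paragraph{Step 5: Conclusion.}
We have $2\sqrt2/5>0.56$. By Markov's inequality, $\prob(S^*/\kappa\le x_m+0.55L\mid\mathrm{data})$ tends to zero in probability. Hence $q^*/\kappa>x_m+0.55L$ with probability tending to one. By \eqref{eq:upper}, $S/\kappa\le x_m+(0.52+o_P(1))L$ both under the hypothesis and under the alternative. So the size and the power of $\varphi$ tend to zero.

On the other hand, \eqref{eq:upper} with $\theta=0$ shows that the true null quantile of $S/\kappa$ is eventually at most $x_m+0.402L$. Under the alternative, \eqref{eq:lower} gives $S/\kappa\ge x_m+(0.405-o_P(1))L$. The correctly calibrated test therefore has power tending to one. \qed

\begin{thebibliography}{99}\small
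\bibitem[Amro et~al.(2021)]{APR} Amro, L., Pauly, M., \& Ramosaj, B. (2021). Asymptotic-based bootstrap approach for matched pairs with missingness in a single arm. \emph{Biometrical Journal}, 63, 1389--1405.
\bibitem[Anderson et~al.(2010)]{AGZ} Anderson, G. W., Guionnet, A., \& Zeitouni, O. (2010). \emph{An Introduction to Random Matrices}. Cambridge University Press.
\bibitem[Baumeister et~al.(2026)]{BPS} Baumeister, M., Pauly, M., \& Smaga, \L. (2026). Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208.
\bibitem[Bubeck et~al.(2016)]{BDER} Bubeck, S., Ding, J., Eldan, R., \& R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures \& Algorithms}, 49, 503--532.
\bibitem[Chernozhukov et~al.(2022)]{CCKK} Chernozhukov, V., Chetverikov, D., Kato, K., \& Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Statistics}, 50, 2562--2586.
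\bibitem[Chernozhukov et~al.(2023)]{CCK} Chernozhukov, V., Chetverikov, D., \& Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Annals of Applied Probability}, 33, 2374--2425.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R., \& Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.
\bibitem[Ding et~al.(2015)]{DEZ} Ding, J., Eldan, R., \& Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Annals of Probability}, 43, 3468--3493.
\bibitem[Fan et~al.(2007)]{FHY} Fan, J., Hall, P., \& Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{Journal of the American Statistical Association}, 102, 1282--1288.
\bibitem[Giessing(2023)]{Gie} Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.
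\bibitem[Jiang and Li(2015)]{JL} Jiang, T., \& Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{Journal of Theoretical Probability}, 28, 804--847.
\bibitem[Kolmogorov and Rozanov(1960)]{KR} Kolmogorov, A. N., \& Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications}, 5, 204--208.
\bibitem[Liaw et~al.(2017)]{LMPV} Liaw, C., Mehrabian, A., Plan, Y., \& Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. \emph{Lecture Notes in Mathematics}, 2169, 277--299.
\bibitem[Lopes and Masini(2026)]{LM} Lopes, M. E., \& Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
\bibitem[Nazarov(2003)]{Naz} Nazarov, F. (2003). On the maximal perimeter of a convex set in $\br^n$ with respect to a Gaussian measure. \emph{Lecture Notes in Mathematics}, 1807, 169--187.
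\bibitem[Ota(2026)]{Ota} Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
\bibitem[Pisier(1986)]{Pis} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics}, 1206, 167--241.
\bibitem[Su and Zhao(2026)]{SZ} Su, Z.-Y., \& Zhao, Y.-K. (2026). Sharp high-dimensional self-normalized central limit theorems. arXiv:2611.31060.
\end{thebibliography}

\end{document}
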